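# Parameter Identifiability of Quantum Kernels Without a Fixed Data Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Jeong, Shim, and Yoon showed that a coefficient Gram matrix governs the identifiability of a projected Gaussian kernel whose features expand in a fixed finite data basis. We remove that hypothesis. For any features analytic in the parameters, with generic kernel rank $r$, a Gram matrix of order $2r+1$ determines kernel equivalence and every null direction. This order is optimal. For circuits whose angles are polynomials in the parameters, the data, and the arccosines of the data, equivalence, inactivity, and rank bounds are decidable and $\mathsf{C_=P}$-complete. We also extend recovery by one appended scalar from a four-qubit example to all analytic families with nonconstant features, and from local to global identification. For feature rank $s$, a generic polynomial of degree $s+1$ restores the rank, and one of degree $2s+2$ makes the kernel determine the features. Neither degree can be lowered. Finally, we prove that the Kyriienko-type family has local XYZ rank $3n-2$ for every $n\ge2$.

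## 1 Introduction

A projected quantum kernel [2] sees measured features only through their pairwise distances. Different circuit parameters can therefore give the same kernel. Park, Jeong, Shim, and Yoon [1, Theorem 1] describe this loss for features $f_\theta(x)=C(\theta)h(x)+u(\theta)$ with a fixed, finite, affinely independent basis $h$. They show that $C^TMC$ determines kernel equivalence, null directions, inactive coordinates, and generic rank.

A single rotation by $\theta\phi(x)$ can destroy such an expansion, and Ref. [1] lists these circuits as its first open problem. We show that the conclusions survive without any basis, and then ask what they cost to decide and how the lost dependence can be restored. Table 1 compares the results.

**Characterizing the kernel family.** Theorem 3 assumes only analytic dependence on $\theta$. The input domain is an arbitrary set. The theorem produces a Gram matrix of optimal order $2r+1$, whereas a Fourier basis, when one exists, can be exponentially large. Proposition 4 gives an explicit matrix for trainable frequencies. Theorem 5 supplies a decision procedure for product angles and determines its complexity.

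**Recovering the features.** Theorem 8 of Ref. [1] restores the generic rank of one circuit by appending a product of two features. Distinct features can still share the resulting kernel. Our Theorem 6 shows that one scalar always suffices, even for global recovery, and finds the exact degrees required. Theorem 7 finds the exact number of coordinates required when one lift must serve all circuits.

**Exact ranks at every size.** Theorem 8 settles the second open problem of Ref. [1], the equality $r=3n-2$, for local XYZ readout.

*Table 1. Comparison with Ref. [1].*

| Question | Ref. [1] | This work |
|---|---|---|
| Gram characterization | Fixed finite basis | No basis |
| Order of the matrix | Size of the basis | $2r+1$, optimal |
| Exact decision | Affine angles; termination | Polynomial angles; $\mathsf{C_=P}$-complete |
| One appended scalar | Generic rank, one family | Global, all analytic families, optimal degree |
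| Kyriienko rank $3n-2$ | $n=2,4,6,8$ | All $n\ge2$ |

**Relation to prior work.** Sontag proved that $2K+1$ generic experiments distinguish the distinguishable members of an analytic family with $K$ parameters [3]; Refs. [4, 5] extend this principle. For jointly analytic kernels it gives $2K+1$ input pairs. Lemma 1 is a version of that dimension count, and Theorem 3 adapts it. The additions are the arbitrary input domain, the shared inputs, the dependence on $r$, the directional statement, and optimality over all probes.

Generic polynomial observables are familiar from embedding theory [6]. Bendory, Dym, Edidin, and Suresh recover matrices from their Grams under a generically positioned semialgebraic prior [7]. In Theorem 6 the family is arbitrary, and only one function of its features may be chosen. The lower bounds $2r+1$ and $2s+2$ use Skopenkov's nonembedding theorem [8]. The index set of Proposition 4 comes from multivariate Prony methods [9]. Parametric equivalence checking treats unitaries with affine angles [10, 11]. The counting technique of Theorem 5 follows Refs. [12, 13]; see Ref. [14] for circuits without parameters.

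**Scope.** All results concern ideal expectation values. Optimality refers to the worst case over families.

## 2 Kernel specification and dimension counts

Let $\Theta\subset\mathbb R^K$ be an open box and $D$ a set. A *family* consists of maps $f_\theta:D\to\mathbb R^m$ that are real analytic in $\theta$ for each input. The quantum case is $f_\theta(x)_j=\operatorname{Tr}[\rho_\theta(x)O_j]$. For fixed $M\succ0$ and $\gamma>0$, put
$$
d_\theta^2(x,x')=\|f_\theta(x)-f_\theta(x')\|_M^2,\qquad k_\theta=e^{-\gamma d_\theta^2}.
$$
The functions $k_\theta$ and $d^2_\theta$ have the same equivalence classes and null directions. A family is *jointly analytic* if $D$ is a connected open subset of a Euclidean space and $f$ is analytic on $\Theta\times D$.

The *rank* of a collection of analytic functions is the largest dimension spanned by their differentials at a point. On a connected manifold it is attained on a dense open set. The kernel rank $r$ is the rank of the functions $\theta\mapsto d^2_\theta(x,x')$. The feature rank $s$ is that of the functions $\theta\mapsto f_\theta(x)_j$. Thus $r\le s\le K$.

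Write $\partial_v$ for the derivative in a parameter direction $v$. If a collection $\{F\}$ has rank $e$ on $\Theta$, then
$$
\{F(\theta),F(\eta)\}\ \text{ and }\ \{F(\theta),\partial_vF(\theta)\}\ \text{ have rank at most }2e \tag{1}
$$
as functions of $(\theta,\eta)$ and $(\theta,v)$. The first claim is immediate. For the second, near a generic $\theta$ all $F$ factor through one map $\beta$ into $\mathbb R^e$, so the collection factors through $(\beta,\partial_v\beta)$.

Manifolds are analytic and second countable. A set has *codimension at least $c$* if countably many submanifolds of codimension at least $c$ cover it.

At a zero of a nonzero analytic germ, some partial derivative, possibly of order zero, vanishes with nonzero gradient. The zero set is therefore covered by countably many hypersurfaces. By induction on dimension, the common zero set of any collection of analytic functions is a countable union of submanifolds.

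**Lemma 1 (Dimension count).** *Let $\mathcal F$ be a collection of analytic functions of rank at most $e$ on a manifold $T$.*

*(i) There are countably many submanifolds of dimension at most $e$ such that every $t\in T$ has the same $\mathcal F$-values as a point on one of them.*

*(ii) Let $W\subset\mathbb R^N$ be open, and let $Z\subset T\times W$ be a common zero set of analytic functions. Suppose that each fiber $Z_t\subset W$ has codimension at least $e+1$ and depends only on the $\mathcal F$-values of $t$. Then $\bigcup_tZ_t$ has measure zero.*

*Proof.* (i) Induct on $\dim T$, taking $T$ connected. Choose $F_1,\dots,F_j\in\mathcal F$, with $j\le e$ maximal, such that $dF_1\wedge\dots\wedge dF_j\not\equiv0$. Near a point where this form is nonzero, complete the $F_i$ to coordinates on a box. Every member of $\mathcal F$ depends only on the first $j$ coordinates, so a $j$-dimensional slice represents the box. Countably many boxes suffice. The remaining points lie on countably many hypersurfaces, where the induction hypothesis applies.

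(ii) By (i), assume $\dim T\le e$. Let $Y$ be one of the countably many submanifolds forming $Z$. Near a point where the projection $Y\to T$ has maximal rank, its fibers are manifolds of dimension at least $\dim Y-e$. Hence $\dim Y-e\le N-e-1$, and the projection of $Y$ to $W$ has measure zero. ∎

**Lemma 2 (Topological obstruction).** *For every $e\ge1$ there is a polynomial map $\Gamma_e:(-1,11)^e\to\mathbb R^{3e}$ of rank $e$ whose image has no continuous injection into $\mathbb R^{2e}$.*

*Proof.* Let $w(t)=\prod_{j=0}^{10}(t-j)$. Let a polynomial $p$ take the values $0,1,2,3,4,0,2,4,1,3,0$ at $t=0,\dots,10$. This sequence is an Euler tour of the complete graph $\mathsf K_5$. The curve $c=(w,tw,p)$ identifies two distinct points exactly when both are zeros of $w$ with equal values of $p$. Thus $c([0,10])$ is homeomorphic to $\mathsf K_5$.

Put $\Gamma_e(\theta)=(c(\theta_1),\dots,c(\theta_e))$. Its image contains the compact space $(\mathsf K_5)^e$, which has no topological embedding in $\mathbb R^{2e}$ [8, Theorem 1]. ∎

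The families built from Lemma 2 are bounded. After rescaling, they are the local Z means of the product states $\bigotimes_jR_y(\arccos f_j)|0\rangle$.

## 3 Gram identifiability without a fixed basis

A *probe* of a family is a finite or infinite sum
$$
\mu f_\theta=\sum_k c_k\,[f_\theta(x_k)-f_\theta(x_k')]
$$
that converges locally uniformly with all its $\theta$-derivatives. The weights and inputs do not depend on $\theta$. In the setting of Ref. [1], each column of $C$ is a finite probe. Given $A$ probes, define
$$
C(\theta)=(\mu_1f_\theta,\dots,\mu_Af_\theta),\qquad G(\theta)=C(\theta)^TMC(\theta).
$$
Call $G$ *complete* if, for all $\theta,\eta\in\Theta$ and $v\in\mathbb R^K$,
$$
k_\theta=k_\eta\iff G(\theta)=G(\eta),\qquad
\partial_vk_\theta\equiv0\iff\partial_vG(\theta)=0. \tag{2}
$$
For a complete $G$, the kernel is independent of $\theta_j$ exactly when $\partial_jG\equiv0$, and $r$ is the generic rank of $\theta\mapsto G(\theta)$.

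**Theorem 3 (Gram identifiability at optimal order).**

*(i) Every family has a complete Gram matrix of order $2r+1$.*

*(ii) For a jointly analytic family and almost every $(x_0,\dots,x_{2r+1})\in D^{2r+2}$, the columns $f_\theta(x_i)-f_\theta(x_0)$ give a complete Gram matrix.*

*(iii) For every $r\ge1$, some jointly analytic family of kernel rank $r$, with a fixed finite basis, has no complete Gram matrix of order at most $2r$.*

*Proof.* Polarization gives
$$
2\langle f(a)-f(b),f(a')-f(b')\rangle_M=d^2(a,b')+d^2(b,a')-d^2(a,a')-d^2(b,b').
$$
So $G(\theta)$ is a linear function of $d_\theta^2$, and the same function sends $\partial_vd^2_\theta$ to $\partial_vG$. This proves both forward implications in (2).

We treat the converses together. Define
$$
\begin{aligned}
t=(\theta,\eta):&\quad E_t=d_\theta^2-d_\eta^2,&\Delta_t&=G(\theta)-G(\eta),\\
t=(\theta,v):&\quad E_t=\partial_vd_\theta^2,&\Delta_t&=\partial_vG(\theta).
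\end{aligned}
$$
Let $T$ be the open set of all $t$, of either type, with $E_t\not\equiv0$. We need $\Delta_t\ne0$ throughout $T$. The matrix $\Delta_t$ depends only on $E_t$. By (1), the functions $t\mapsto E_t(x,x')$ have rank at most $2r$. Put $A=2r+1$.

(i) The open sets $\{t:E_t(x,x')\ne0\}$ cover $T$. Choose a countable subcover, indexed by pairs $(x_k,x_k')$, and a compact exhaustion $(\Theta_k)$ of $\Theta$. Choose $\epsilon_k>0$ so that $\epsilon_k[f_\theta(x_k)-f_\theta(x'_k)]$ and its derivatives through order $k$ have norm at most $2^{-k}$ on $\Theta_k$. Give probe $i$ the weights $\epsilon_kw_{ik}$, where the $w_{ik}$ are independent and uniform on $[-1,1]$.

Fix $k$ and a submanifold $S\subset T$ from Lemma 1(i), so that $\dim S\le2r$. Consider the event that some $t\in S$ has $E_t(x_k,x_k')\neq0$ and $\Delta_t=0$. It is the projection of a $\sigma$-compact set, hence measurable.

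Condition on all $w_{il}$ with $l\ne k$. Then $(\Delta_t)_{ii}$ is a quadratic polynomial in $w_{ik}$. Its coefficients are smooth in $t$, and its leading coefficient is $\epsilon_k^2E_t(x_k,x_k')\ne0$. A real root is either the vertex of the parabola or one of two simple roots. Each of these three choices is a smooth function on an open subset of $S$.

On the event, $(w_{1k},\dots,w_{Ak})$ therefore lies in one of $3^A$ smooth images of manifolds of dimension less than $A$. The event has probability zero. A countable union over $k$ and $S$ proves (i).

(ii) Here $\Delta_t=0$ exactly when $E_t(x_i,x_j)=0$ for all $i,j$. Fix $t\in T$ and consider such a tuple.

Suppose $E_t(x_j,\cdot)\not\equiv0$ for some $j$. For each $i\ne j$, some partial derivative of $E_t(x_j,x_i)$ in $x_i$ vanishes with nonzero $x_i$-gradient. These $A$ equations have independent differentials, and there are countably many possible choices of them. Otherwise all $A+1$ points lie in the zero set of one nonzero function $E_t(\cdot,y)$.

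The failing tuples thus have codimension at least $2r+1$, and Lemma 1(ii) applies.

(iii) Take the scalar feature $f_\theta(x)=(1,\Gamma_r(\theta))\cdot x$ on a ball in $\mathbb R^{3r+1}$. Its squared distance determines $\Gamma_r(\theta)$ linearly, so the kernel rank is $r$. Every probe is a linear function on the span of the vectors $(1,\Gamma_r(\theta))$. By Lemma 2, any $2r$ probes agree at two different values of $\Gamma_r$. The Gram matrices then agree while the kernels differ. ∎

A metric and bandwidth that depend analytically on $\theta$ are also covered, by absorbing $(\gamma M)^{1/2}$ into the features.

### 3.1 An explicit matrix for trainable frequencies

Suppose that every rotation angle is affine in transformed data $z=\phi(x)$, with coefficients analytic in $\theta$. Expanding the gates gives
$$
f_\theta(z)=u(\theta)+\sum_{a=1}^Nc_a(\theta)e^{i\omega_a(\theta)\cdot z}. \tag{3}
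$$
This includes the ChebyshevRx and ParamZ circuits of Ref. [1]. No generic choice is needed for such families.

**Proposition 4 (Taylor coefficient Gram).** *Let (3) hold on a connected open domain, and let $z_0$ be any point of it. The columns $\partial_z^\alpha f_\theta(z_0)$, for $\alpha\ne0$ and $\prod_l(\alpha_l+1)\le2N+1$, give a Gram matrix satisfying (2). Frequencies may collide or vanish.*

*Proof.* The identity $G_{\alpha\beta}=-\frac12\partial_z^\alpha\partial_{z'}^\beta d^2_\theta(z_0,z_0)$ gives the forward implications.

For the first converse, let $V$ be spanned by $1$ and the exponentials at $\theta$ and $\eta$. For the second, let it be spanned by $1$, $e^{i\omega_a\cdot z}$, and $(\partial_v\omega_a\cdot z)e^{i\omega_a\cdot z}$. In both cases $V$ is closed under differentiation, and $\dim V\le2N+1$.

The map $p\mapsto p(\partial)|_{z_0}$ from polynomials to $V^*$ is onto, and its kernel is an ideal. The standard monomials of this ideal, for any monomial order, give a basis of $V^*$. They are closed under taking divisors, so their exponents satisfy $\prod_l(\alpha_l+1)\le2N+1$.

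On $V$, evaluation at $z$ minus evaluation at $z'$ is therefore $\sum_\alpha\lambda_\alpha\partial^\alpha|_{z_0}$ over these exponents. Testing on $1$ gives $\lambda_0=0$. Consequently $E_t(z,z')=\lambda^T\Delta_t\lambda$, which vanishes if $\Delta_t=0$. ∎

### 3.2 Exact decision and its complexity

Fix a finite set of gates with algebraic entries that includes Hadamard, NOT, and Toffoli. A *polynomial-angle circuit* acts on $|0^n\rangle$ by these gates and by Pauli rotations $e^{-i\alpha P/2}$ with
$$
\alpha\in\mathbb Q[\theta_1,\dots,\theta_K,\;x_1,\dots,x_p,\;\arccos x_1,\dots,\arccos x_p].
$$
Inputs range over $(-1,1)^p$. The readout is a list of Pauli words, and $M$ is rational. Angles are written as lists of monomials, with binary coefficients and unary exponents. Let $L\ge n,K,p$ be the description length.

The class $\mathsf{C_=P}$ consists of the zero sets of GapP functions [12]. These are sums, over all strings of a polynomial length, of integers computable in polynomial time. Deciding whether a Boolean circuit accepts exactly half of its inputs is $\mathsf{C_=P}$-complete.

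**Theorem 5 (Decision with product angles).** *For polynomial-angle circuits, each of the following problems is $\mathsf{C_=P}$-complete under polynomial-time many-one reductions:*

*(a) whether $k_\theta=k_\eta$ at two given rational points;*

*(b) whether a given coordinate is globally inactive;*

*(c) whether $r\le j$ for a given $j$.*

*Each has a bounded-error randomized algorithm with running time $2^{O(n)}\operatorname{poly}(L)$. All remain decidable if arbitrary algebraic fixed gates, initial states, observables, and metrics are part of the input.*

*Proof.* We use Borel's theorem in the following form [15, Theorem 1.51]. If entire functions $g_1,\dots,g_N$ of one variable have nonconstant pairwise differences, then $e^{g_1},\dots,e^{g_N}$ are linearly independent over the polynomials.

*Reduction to formal identities.* Introduce $K$ independent symbolic input pairs. Let $J$ be the $K\times K$ matrix whose rows are $\nabla_\theta d^2_\theta$ at these pairs. Its maximal rank is $r$. Problem (c) asks whether its minors of order $j+1$ vanish identically, and (b) asks the same of one entry. For (a), substitute the rational points into the angles and test $d^2_\theta-d^2_\eta$.

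Write every input coordinate as $x_l=\cos\phi_l$. Choose a positive integer $q$, of polynomial bit length, for which every $q\alpha/2$ has integer coefficients. Put $w_\mu=e^{i\mu/q}$, where $\mu$ runs through $1$, the $\phi_l$, and all monomials occurring in the angles.

Let $\mathbb F$ be a number field containing $i$, the fixed gate entries, and their conjugates. Since $x_l=(w_{\phi_l}^q+w_{\phi_l}^{-q})/2$, the ring $\mathbb F[\theta,\phi,w^{\pm1}]$ is closed under $\theta$-differentiation. It contains every function to be tested.

The generators $\theta,\phi,w$ are algebraically independent over $\mathbb F$. To see this, group a relation as
$$
\sum_kp_k(\theta,\phi,e^{i/q})\,e^{i\psi_k}=0,
$$
where the $\psi_k$ are distinct polynomials in $(\theta,\phi,\cos\phi)$ without constant terms. The relation extends to all complex $(\theta,\phi)$. Shifting the coordinates of $\phi$ by multiples of $2\pi$ shows that $\theta,\phi,\cos\phi$ are algebraically independent. Hence the differences of the $\psi_k$ are nonconstant. Borel's theorem on a generic complex line gives $p_k(\theta,\phi,e^{i/q})\equiv0$. Since $e^{i/q}$ is transcendental by Lindemann's theorem, $p_k=0$.

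A tested function therefore vanishes exactly when all its formal coefficients vanish. This proves decidability, also for arbitrary algebraic input data.

*Membership.* Expand each tested function as a path sum. A path specifies the readout indices, the basis states between gates, an exponential in each rotation, the differentiated factor, and one term of each factor $x_l$. For minors, it specifies the rows, the columns, a permutation, and one such path for each entry used. Paths have polynomial length. Each contributes a Laurent monomial and a coefficient computable in polynomial time.

Clear a common denominator of polynomial bit length, and expand in a fixed integral basis of $\mathbb F$. Each resulting term $\pi$ has an integer weight $c_\pi$. Give it a label $\lambda(\pi)$ recording its tested function, monomial, and basis element. Then
$$
\sum_{\pi,\pi'}\mathbf 1[\lambda(\pi)=\lambda(\pi')]\,c_\pi c_{\pi'}
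$$
is a GapP function. It equals the sum of the squares of all collected coefficients, so it vanishes exactly on the positive instances.

*Hardness.* Evaluate a Boolean circuit reversibly on the uniform superposition. Its output qubit has Z mean $\delta$, which is zero exactly when the circuit is balanced. Apply $R_y(\theta+x)$ to a fresh qubit, and measure $Z\otimes Z$ on these two qubits. The feature is $\delta\cos(\theta+x)$, and
$$
d_\theta^2(x,-x)=4\delta^2\sin^2\theta\,\sin^2x.
$$
Thus $k_0=k_1$, inactivity of $\theta$, and $r\le0$ are each equivalent to $\delta=0$.

*Running time.* Statevector and tangent propagation, with repeated squaring for powers of $w$, give arithmetic circuits of size $2^{O(n)}\operatorname{poly}(L)$ for $d^2$ and $J$. Also, $r\le j$ exactly when $\det(UJV)\equiv0$, where $U$ and $V^T$ are $(j+1)\times K$ matrices of new indeterminates. Determinants have division-free circuits of polynomial size [16]. Clearing monomial and integer denominators and expanding in the basis of $\mathbb F$ leaves identity tests for integer arithmetic circuits. These take randomized polynomial time in the circuit size [17]. ∎

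The hard instances have only affine angles. Products of parameters and data therefore leave the complexity class unchanged, as does the simultaneous use of $x$ and $\arccos x$.

## 4 Recovering identifiability by nonlinear lifts

### 4.1 What can one scalar recover?

Let $P_\ell$ be the space of real polynomials on $\mathbb R^m$ of degree at most $\ell$. For $g\in P_\ell$, let $k^g_\theta$ be the kernel of the features $(f_\theta,g\circ f_\theta)$ with metric $M\oplus1$. The new coordinate is computed from the existing means.

Let $\Theta^*$ be the open set of parameters at which $f_\theta$ is nonconstant. Outside it, every lift gives the constant kernel.

**Theorem 6 (Global recovery with one scalar).** *Consider a jointly analytic family with feature rank $s\ge1$ and $\Theta^*\neq\emptyset$.*

*(i) If $\ell\ge s+1$, then $k^g$ has generic rank $s$ for almost every $g\in P_\ell$.*

*(ii) If $\ell\ge2s+2$, then almost every $g\in P_\ell$ satisfies*
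$$
k^g_\theta=k^g_\eta\iff f_\theta=f_\eta,\qquad
\partial_vk^g_\theta\equiv0\iff\partial_vf_\theta\equiv0
$$
*simultaneously for all $\theta\in\Theta^*$, $\eta\in\Theta$, and $v\in\mathbb R^K$.*

*(iii) Both degrees are optimal for every $s$. For some family, no $g\in P_s$ gives rank $s$. For another, no $g\in P_{2s+1}$ gives the first equivalence in (ii). These failures hold for every fixed metric on the $m+1$ coordinates.*

*Proof.* Fix $x_0\in D$. Write $F=f_\theta$ with $\theta\in\Theta^*$, write $\widetilde F=f_\eta$, and let a dot denote $\partial_v$. Put
$$
a_F=g\circ F-g(F(x_0)),\qquad B_F(x,x')=\langle F(x)-F(x_0),F(x')-F(x_0)\rangle_M,
$$
and $(u\odot w)(x,x')=u(x)w(x')+w(x)u(x')$. The lifted squared distance and $B_F+\frac12a_F\odot a_F$ determine each other linearly. Hence
$$
\partial_vk^g_\theta\equiv0\iff a_F\odot\dot a_F=-\dot B_F, \tag{4}
$$
$$
k^g_\theta=k^g_\eta\iff(a_F-a_{\widetilde F})\odot(a_F+a_{\widetilde F})=2(B_{\widetilde F}-B_F). \tag{5}
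$$

Call $(\theta,\eta)$ a *reflection pair* if $F+\widetilde F$ is constant and $F(D)\cup\widetilde F(D)$ lies on a line. Steps 1–3 prove the following claim.

> The polynomials $g$ solving (4) have codimension at least $\ell-1$ if $\dot F\not\equiv0$. The same holds for (5) if $F\ne\widetilde F$ and $(\theta,\eta)$ is not a reflection pair.

Analytic functions on $D$ form an integral domain, and the powers of a nonconstant one are linearly independent. In particular, the linear map $g\mapsto a_F$ has rank at least $\ell$.

*Step 1: a nonzero right side.* Both factors on the left of (4) or (5) range in a finite-dimensional function space. In a basis of that space, $\odot$ is multiplication of linear forms. By unique factorization, a nonzero product determines its factors up to order and reciprocal scaling. So $a_F$ is confined to a semialgebraic set of dimension at most one. This gives codimension at least $\ell-1$.

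*Step 2: a zero right side in (4).* Either $a_F=0$, which has codimension at least $\ell$, or $\nabla g(F)\cdot\dot F$ is constant. Choose a linear form $y$ such that $y(F)$ is nonconstant and $y(\dot F)\not\equiv0$. The polynomials $g=y^j$, for $1\le j\le\ell$, give the independent functions $j\,y(F)^{j-1}y(\dot F)$. Constancy therefore imposes at least $\ell-1$ independent linear conditions.

*Step 3: a zero right side in (5).* Now $B_F=B_{\widetilde F}$, and
$$
\mathcal Lg=g\circ F-\sigma\,g\circ\widetilde F
$$
must be constant for a sign $\sigma=\pm1$. It suffices to show that $\mathcal L$ has rank at least $\ell$ on $P_\ell$ for both signs.

Suppose first that $F(D)$ lies on no line. Fix a graded monomial order for Taylor series at $x_0$. Two linear combinations $\varphi,\psi$ of the coordinates of $F-F(x_0)$ then have lowest exponents $0<\alpha<\beta$. The functions
$$
\psi^j\quad(0\le j\le\ell-1),\qquad\varphi\psi^j\quad(0\le j\le\ell-2)
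$$
have distinct lowest exponents. Thus $\{g\circ F:g\in P_{\ell-1}\}$ has dimension at least $2\ell-1$. Choose a coordinate $y$ with $y(F)\ne y(\widetilde F)$. For $g\in P_{\ell-1}$,
$$
[y(F)-y(\widetilde F)]\,(g\circ F)=\mathcal L(yg)-y(\widetilde F)\,\mathcal Lg.
$$
Comparing dimensions gives $2\ell-1\le2\operatorname{rank}\mathcal L$, so $\operatorname{rank}\mathcal L\ge\ell$.

Suppose instead that $F=p+\lambda b$, with $\|b\|_M=1$ and a nonconstant scalar function $\lambda$ vanishing at $x_0$. The equality $B_F=B_{\widetilde F}$ forces $\widetilde F=\tilde p+\lambda\tilde b$ with $\|\tilde b\|_M=1$.

- If the two lines differ, choose an affine $y$ that vanishes on the second but not identically on the first. Then $\mathcal L(yg)=y(F)\,(g\circ F)$ spans $\ell$ dimensions as $g$ ranges over $P_{\ell-1}$.
- If the lines agree and $\tilde b=b$, then $\widetilde F=F+\tau b$ with $\tau\ne0$. On restrictions to the line, $\mathcal L$ acts as $q(\lambda)\mapsto q(\lambda)-\sigma q(\lambda+\tau)$. Its kernel contains only constants, so its rank is at least $\ell$.
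- If the lines agree and $\tilde b=-b$, the pair is a reflection pair.

This proves the claim.

*Step 4: reflection pairs.* These impose about half as many conditions, but they also have half the rank. Let $\Lambda$ be the common line, $b$ a unit direction, and $c=(F+\widetilde F)/2\in\Lambda$. Put $q(\lambda)=g(c+\lambda b)$. Equation (5) says that all odd coefficients of $q$ vanish, or all nonconstant even coefficients vanish. This condition has codimension at least $\lfloor\ell/2\rfloor$ and depends only on $(\Lambda,c)$.

Reflection pairs form an analytic zero set in $\Theta^*\times\Theta$, hence a countable union of submanifolds. On each one, $(\Lambda,c)$ is encoded by the analytic functions $(bb^T,c)$. We show that it has rank at most $s$.

Locally, $\Lambda$ is a smooth function of two values of $F$, and also of two values of $\widetilde F$. So $\ker d\Lambda$ contains $\ker dF$ and $\ker d\widetilde F$, each of codimension at most $s$. If $d\Lambda$ has rank $s$, these three kernels coincide and $dc$ vanishes on them. If $d\Lambda$ has smaller rank, the point $c\in\Lambda$ adds at most one to it. In both cases the rank is at most $s$.

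For $\ell\ge2s+2$ we have $\lfloor\ell/2\rfloor\ge s+1$. By Lemma 1(ii), almost every $g$ separates all reflection pairs.

*Step 5: parts (i) and (ii).* The pairs $(\theta,v)$ and $(\theta,\eta)$ covered by the claim form open sets. Their solution sets depend only on $(F,\dot F)$ or $(F,\widetilde F)$, which have rank at most $2s$ by (1). For $\ell\ge2s+2$ the codimension is at least $2s+1$. Lemma 1(ii) and Step 4 give the forward implications in (ii). The reverse implications are immediate.

For (i), fix $\theta\in\Theta^*$ at which the feature rank is $s$. Choose an $s$-dimensional space of directions on which $v\mapsto\dot F$ is injective. Its unit sphere has dimension $s-1<\ell-1$. By Lemma 1(ii), almost every $g$ has no null direction on this sphere. The lifted rank is thus at least $s$, and the chain rule bounds it by $s$.

*Step 6: optimality.* Take $f_\theta(x)=(x,\Gamma(\theta))$ for $x\in(-1,1)$, and write $g(x,y)=\sum_{j=0}^\ell g_j(y)x^j$. The coefficient $g_\ell$ is constant, and $g_0$ cancels in feature differences. For any metric, the lifted kernel therefore depends on $\theta$ only through
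$$
(g_1,\dots,g_{\ell-1})(\Gamma(\theta))\in\mathbb R^{\ell-1}.
$$
For $\Gamma(\theta)=\theta\in(-1,1)^s$ and $\ell=s$, the rank is at most $s-1$. For $\Gamma=\Gamma_s$ and $\ell=2s+1$, Lemma 2 gives different features with equal kernels. ∎

Part (ii) recovers even input-independent translations of the features, which no choice of metric detects. The appended coordinate cannot be omitted in general [1, Proposition 7].

Particular circuits can admit explicit lifts of lower degree. The Hubregtsen features of Ref. [1] are $-(au,bv,cu,dv)$, where $(u,v)=(\cos x_0,\cos x_1)$ and $a,b,c,d$ are the sines of the four angles. Take
$$
g=\sum_{j=0}^3f_j^2+f_0^3+f_1^3+f_2^5+f_3^5.
$$
The coefficient Gram block on $(u^2,v^2,u^3,v^3,u^5,v^5)$ is $\beta\beta^T$, with
$$
\beta=(a^2+c^2,\;b^2+d^2,\;-a^3,\;-b^3,\;-c^5,\;-d^5)^T.
$$
The first two entries fix the sign of $\beta$ unless $\beta=0$. This kernel therefore determines $(a,b,c,d)$ everywhere.

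### 4.2 Lifts that do not depend on the circuit

The exceptional polynomials in Theorem 6 depend on the family. We now ask for one lift that works for all families.

Fix an analytic map $g:\mathbb R^m\to\mathbb R^c$ and a positive definite metric on $\mathbb R^{m+c}$, and write $\hat y=(y,g(y))$. Consider analytic maps $F,\widetilde F$ from a common connected open domain to $\mathbb R^m$, where the input Jacobian of $F$ has rank at least $\rho$ somewhere. Call the lift *$\rho$-universal* if, for all such maps, equality of the lifted kernels forces $F=\widetilde F$.

**Theorem 7 (Minimal universal lift).** *For $1\le\rho\le m$, the least number of coordinates in a $\rho$-universal lift is $c=m-\rho+1$. For this $c$ and any fixed metric, almost every polynomial map of degree at most $(m+c)(m+c+1)+1$ is $\rho$-universal. In particular, $m$ coordinates are necessary and sufficient for all nonconstant analytic features.*

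*Proof.* Suppose $c\le m-\rho$, and let $\mathcal G$ be the graph of $g$. Choose $y\ne z$. Since $c\le m$, there is an isometry $R$ with $R\hat y=\hat z$ for which $R^{-1}\mathcal G$ is transverse to $\mathcal G$ at $\hat y$. Near $\hat y$, their intersection is an analytic manifold of dimension $m-c\ge\rho$. A local parametrization of it is the lift of some $F$, and its image under $R$ is the lift of some $\widetilde F$. These maps differ at the base point and have equal lifted kernels.

Now let $c=m-\rho+1$ and $N=\binom{m+c+1}{2}+1$. The isometry group has dimension $N-1$, and the stated degree is $2N-1$.

Suppose $F\ne\widetilde F$ violate universality. Their lifts have equal pairwise distances, so they differ by an isometry $R$. By analyticity, there is an open set of inputs on which their images are disjoint and some $\rho$ coordinates of $F$ form a submersion. Choose $N$ inputs there at which these coordinates equal distinct points of $\mathbb Q^\rho$. Let $Y_1,\dots,Y_N$ be the lifted values of $F$. The $2N$ points $Y_i,RY_i$ are distinct and lie on $\mathcal G$, so their projections to $\mathbb R^m$ are distinct.

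There are countably many choices of the coordinates and rational points. For each choice, the tuples $(R,Y_1,\dots,Y_N)$ with distinct projections form a manifold of dimension
$$
N-1+N(m+c-\rho)=2cN-1.
$$
Polynomials of degree $2N-1$ interpolate arbitrary values at $2N$ distinct points. Passing through all $Y_i$ and $RY_i$ therefore imposes $2cN$ independent conditions on $g$. Lemma 1(ii) finishes the proof. ∎

## 5 Exact ranks for the Kyriienko-type family

The circuit of Ref. [1] acts on $|0^n\rangle$ in three stages. With $\phi_l=\arccos x_l$ and $x\in(-1,1)^2$, it first applies $R_y[2(\lfloor j/2\rfloor+1)\phi_{j\bmod2}]$ to qubit $j\bmod n$, for $0\le j<2n$. It then applies a block $R_zR_xR_z$ with three independent angles to each qubit. Finally it applies all $\mathrm{CX}_{2j,2j+1}$, followed by all $\mathrm{CX}_{2j+1,2j+2}$.

The lower-bound route in Ref. [1] uses two-site blocks and is obstructed by coinciding frequencies. We start from three-site features, whose top frequencies are never shared.

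**Theorem 8 (Rank at every size).** *With unit-weight local XYZ readout, $r=3n-2$ for every $n\ge2$.*

*Proof.* The state before the entangler is a product. Qubit $q$ has Bloch vector
$$
(X_q,Y_q,Z_q)^T=R_q\,\bigl(\sin(\omega_q\cdot\phi),\,0,\,\cos(\omega_q\cdot\phi)\bigr)^T,\qquad R_q\in SO(3),
$$
where
$$
\begin{aligned}
n\text{ even}:&\quad\omega_{2j}=(\kappa_j,0),\quad\omega_{2j+1}=(0,\kappa_j),\quad\kappa_j=4j+n+4,\\
n=2h+1:&\quad\omega_{2j}=2(j+1,\,j+h+1),\quad\omega_{2j+1}=2(j+h+2,\,j+1).
\end{aligned}
$$
Conjugating the readout through the CNOTs gives the features
$$
\begin{aligned}
q\text{ even}:&\quad X_qX_{q+1},\quad Z_{q-2}Z_{q-1}Y_qX_{q+1},\quad Z_{q-2}Z_{q-1}Z_q,\\
q\text{ odd}:&\quad X_qX_{q+1}X_{q+2},\quad Z_{q-1}Y_qX_{q+1}X_{q+2},\quad Z_{q-1}Z_q,
\end{aligned}
$$
with factors outside $0,\dots,n-1$ omitted. A feature supported on an interval $I$ has frequencies $\sum_{q\in I}\pm\omega_q$. Call the sum with all plus signs its *top frequency*.

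Rotations about $Z_0$ and $X_{n-1}$ commute with the entangler and preserve the distance. At a generic point they give two independent null directions [1, Proposition 16]. We show that these span the null space.

*Step 1: frequency coincidences.* Let $n$ be even. One-site frequencies have a zero coordinate. Up to the signs of the coordinates, the other features have frequencies
$$
\underbrace{(\kappa_j,\kappa_j)}_{\text{two sites}},\qquad
\underbrace{(\lambda,\kappa_j)\ \text{ or }\ (\kappa_j+4,\lambda)}_{\text{three sites}},\qquad
\underbrace{(\lambda,\lambda')}_{\text{four sites}},
$$
with $\lambda,\lambda'\in\{4,2\kappa_j+4\}$. A three-site top frequency has unequal coordinates, both greater than $4$. The position of the larger one and the value of the smaller one identify the support. The frequencies $\omega_0$ and $\omega_{n-1}$ occur only in $Z_0$ and $X_{n-1}$.

Let $n=2h+1$. For a signed sum, let $P$ and $Q$ be the sums of the signs on even and odd sites. Half the difference of its coordinates is $Ph-Q(h+1)$. Half their sum is $\sum\pm(q+h+2)$.

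If two signed sums agree, then $(P-P',Q-Q')=k(h+1,h)$ for an integer $k$, and we may assume $k\ge0$. Suppose $k\ge1$. Their difference has at most eight terms with net sign $kn\ge3$, so at most two terms are negative. Half its coordinate sum is then at least $n(h+2)-2(n-1)>0$, a contradiction. Equal frequencies thus have equal $P$, $Q$, and $\sum\pm q$.

For odd $n$, it follows that two-site and three-site top frequencies identify their supports. Outside their own one-site features, $\omega_0$ and $\omega_{n-1}$ can occur only on three-site supports centered at an even site.

For both parities, the eight signed sums on a three-site support are distinct and nonzero.

*Step 2: removing stationary features.* Fix a generic $\theta$ and a null direction $v$, and let a dot denote $\partial_v$. Let $c_\nu\in\mathbb C^{3n}$ be the Fourier coefficient of the feature vector at $\nu$. The coefficients of $\partial_vd^2_\theta$ give
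$$
\dot c_\nu^{\,T}c_{\nu'}+c_\nu^T\dot c_{\nu'}=0\qquad(\nu,\nu'\ne0). \tag{6}
$$
Suppose that $\nu$ occurs only in feature $i$, with nonzero coefficient. Taking $\nu'=\nu$ gives $\dot c_{\nu,i}=0$. Then (6) gives $\dot c_{\nu',i}=0$ for all $\nu'\ne0$. That feature contributes nothing to (6) and can be removed.

Let $\xi_q$ and $\zeta_q$ be the logarithmic derivatives of the coefficients of $e^{i\omega_q\cdot\phi}$ in $X_q$ and $Z_q$. Put $n'=2\lfloor n/2\rfloor$. For $1\le q\le n'-2$, exactly one feature has support $\{q-1,q,q+1\}$. It is $ZZZ$ for odd $q$ and $XXX$ for even $q$. By Step 1, all eight of its coefficients are stationary. Flipping a sign conjugates the corresponding factor, so its three logarithmic derivatives are real, and
$$
\zeta_{q-1}+\zeta_q+\zeta_{q+1}=0\quad(q\text{ odd}),\qquad
\xi_{q-1}+\xi_q+\xi_{q+1}=0\quad(q\text{ even}). \tag{7}
$$
In particular, $\xi_q$ and $\zeta_q$ are both real for $1\le q\le n'-2$.

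After these features are removed, $\omega_0$ and $\omega_{n-1}$ each occur in only one feature. Hence $\zeta_0=\xi_{n-1}=0$. For odd $n$, the top frequency of $X_{n-2}X_{n-1}$ then gives $\xi_{n-2}=0$. Thus $\xi_{n'-1}=0$ for both parities.

*Step 3: the interior qubits.* Split the X and Z rows of $R_q$ as $(\mathbf a,a)$ and $(\mathbf b,b)$, where $a,b$ are the entries in the middle column. Generically $ab\ne0$. Reality of $\xi_q,\zeta_q$ means that $\dot{\mathbf a}=\xi_q\mathbf a$ and $\dot{\mathbf b}=\zeta_q\mathbf b$. Differentiating the unit row norms gives
$$
\dot a/a=\xi_q-\xi_q/a^2,\qquad\dot b/b=\zeta_q-\zeta_q/b^2.
$$
Differentiating $\mathbf a\cdot\mathbf b=-ab$ now gives $\xi_q/a^2+\zeta_q/b^2=0$. So $(\xi_q,\zeta_q)=t_q(a^2,-b^2)$ for a real $t_q$, and $t_q=0$ implies $\dot R_q=0$.

With $\zeta_0=\xi_{n'-1}=0$, Eq. (7) is a square linear system in $t_1,\dots,t_{n'-2}$. Its determinant is a polynomial in the entries of the $R_q$. Choose rotations with $(a,b)=(0,1)$ at odd sites and $(1,0)$ at even sites. The matrix is then diagonal with entries $\pm1$. The determinant is therefore generically nonzero, and $\dot R_q=0$ for $1\le q\le n'-2$.

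*Step 4: the end qubits.* Since $\zeta_0=\xi_{n-1}=0$, the Z row of $R_0$ and the X row of $R_{n-1}$ are stationary. After subtracting the two known null directions from $v$, we have $\dot R_0=\dot R_{n-1}=0$. This settles even $n$.

For odd $n$, only $R_{n-2}$ can still move, and its X row is stationary. Among the features supported on $\{n-3,n-2\}$, only $Z_{n-3}Z_{n-2}$ can then vary. Equation (6) with $\nu=\nu'=\omega_{n-3}+\omega_{n-2}$ gives $\zeta_{n-2}=0$, so $\dot R_{n-2}=0$.

The Euler angles are local coordinates on $SO(3)^n$ at a generic point. Hence the null space has dimension two. ∎

## 6 Limits and implications

The matrix in Theorem 3(i) may use infinite sums and is guaranteed only to be smooth. Part (ii) and Proposition 4 give finite analytic constructions. A small fixed basis can still give a matrix of order below $2r+1$.

The lifts in Theorems 6 and 7 succeed with probability one under any coefficient density. The proofs do not certify a particular rounded choice or bound its conditioning. They recover features, so parameters with identical features remain indistinguishable.

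Theorem 8 concerns local XYZ readout and does not treat higher Pauli weights. The finite-shot and noise questions raised in Ref. [1] remain open.

## 7 Conclusion

Gram identifiability requires only analytic dependence on the parameters, and order $2r+1$ is sufficient and in general necessary. For circuits with product angles, the resulting questions are decidable and lie in the same complexity class as for affine angles. One generic polynomial of degree $2s+2$ removes every ambiguity between the kernel and the nonconstant features of a jointly analytic family, and no lower degree does so for all families. The Kyriienko-type family has generic local XYZ rank $3n-2$ at every size.
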